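\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\defn}{\triangleq}

\title{A Direct Proof of the Minimax Theorem\\ for Bayesian Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A worst-case prior is justified in reinforcement learning by the fact that the
game between the agent and nature has a value. This is usually shown by
combining two theorems: Kuhn's, which makes the game bilinear, and von
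Neumann's, which solves it. We give a short proof that uses neither. Backward
induction expresses the least Bayesian regret through sums and minima. We
replace these minima by fixed averages, one at a time from the outside in,
without raising the supremum over priors. The weights of the averages are a
minimax policy. Each replacement needs only the connectedness of $[0,1]$, and
the argument covers every convex set of priors.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A Bayesian agent in an unknown Markov decision process (MDP) plans against a
prior $\beta$ over the candidate environments. If nothing singles out one
prior, the agent can imagine that nature picks it adversarially
\citep{berger1985}. \citet{buening2023} developed this idea for reinforcement
learning. Their central result, Corollary~2 of that paper, says that for
finitely many finite MDPs and a finite horizon the resulting game has a value,
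whether the payoff is the utility or the Bayesian regret. Thus a single policy
guarantees, under every prior, what the Bayes-optimal policy achieves under the
worst one.

The obstacle to a proof is that the payoff multiplies action probabilities from
different rounds. In general it is neither convex nor concave in the policy.
The proofs we know therefore have two stages. The first changes variables, from
policies to mixtures of deterministic policies \citep{kuhn1953} or to the
sequence form \citep{vonstengel1996}, and shows that the new game is equivalent
to the old one. The second solves the new game with a minimax theorem such as
that of \citet{vonneumann1928}. The argument of \citet{buening2023} is brief
because it quotes both stages.

\textbf{Contributions.} We show that the first stage is unnecessary. One of the
most elementary proofs of the second stage, going back to \citet{kneser1952},
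consists of a lemma about two functions and an induction. Our observation is
that the induction can be run directly on the backward induction formula, where
it proves the entire theorem. The resulting proof (a) is self-contained and
takes about a page, (b) produces the minimax policy itself, with no mixed
strategies, separation theorem, fixed point or derivative, and (c) applies
unchanged to any convex set of priors, over finitely or infinitely many MDPs.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:properties}
proves two short lemmas, and Section~\ref{sec:minimax} deduces the theorem and
examines its hypotheses. Section~\ref{sec:conclusion} compares the proof with
earlier ones.

\section{Setting}
\label{sec:setting}

We fix finite sets $\CS$ of states and $\CA$ of actions, a finite horizon $T$
and a known reward function $\rho:\CS\times\CA\to[0,1]$. An MDP $\mu$ is then
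given by its initial distribution $P_\mu(s_1)$ and its transition probabilities
$P_\mu(s'\mid s,a)$. The set of candidate MDPs is $\CM$.

\subsection{Policies}

A \emph{history} is any sequence $h_t=(s_1,a_1,\dots,a_{t-1},s_t)$ with
$t\le T$. A \emph{policy} $\pi$ assigns a distribution $\pi(\cdot\mid h)$ on
$\CA$ to each history $h$, and $\Pi$ is the set of all such policies. When
$\pi$ acts in $\mu$, the trajectory $z=(s_1,a_1,\dots,s_T,a_T)$ has probability
\begin{equation}
\label{eq:law}
q_\mu(z)\prod_{t=1}^T\pi(a_t\mid h_t),
\qquad\text{where}\quad
q_\mu(z)\defn P_\mu(s_1)\prod_{t=1}^{T-1}P_\mu(s_{t+1}\mid s_t,a_t).
\end{equation}

\subsection{Utility, Beliefs and Regret}

Let $U(\pi,\mu)$ be the expectation of $u(z)\defn\sum_t\rho(s_t,a_t)$ under
\eqref{eq:law}. Write $U^*(\mu)\defn\sup_\pi U(\pi,\mu)$ for the optimal
utility and $R(\pi,\mu)\defn U^*(\mu)-U(\pi,\mu)$ for the regret.

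\begin{definition}[Expected utility and Bayesian regret]
For a prior $\beta$ on $\CM$,\footnote{If $\CM$ is infinite, we view it as a
subset of Euclidean space and take priors to be Borel probability measures. All
integrands are bounded and Borel, since $q_\mu(z)$ is a polynomial in $\mu$ and
$U^*$ is a supremum of polynomials.}
\[
U(\pi,\beta)\defn\int_\CM U(\pi,\mu)\dd\beta(\mu),
\qquad
L(\pi,\beta)\defn\int_\CM R(\pi,\mu)\dd\beta(\mu).
\]
\end{definition}

Nature chooses from a non-empty convex set $\CB$ of priors. The main example is
the set of all priors on $\CM$.

\section{Properties of sums and minima}
\label{sec:properties}

An average of two functions is at least their minimum. For concave functions,
however, a suitable average has no larger supremum. This fact is classical
\citep{kneser1952,fan1957}, and we prove it in full. Inequalities between
functions are meant to hold on all of $\CB$.

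\begin{lemma}
\label{lem:two}
Let $f,g:\CB\to\mathbb{R}$ be concave and let $v\in\mathbb{R}$. If
$\min(f,g)\le v$, then $pf+(1-p)g\le v$ for some $p\in[0,1]$.
\end{lemma}

\begin{proof}
Put $m_p\defn pf+(1-p)g$ and
\begin{align*}
I&\defn\{p\in[0,1] : m_p(\beta)\le v\text{ whenever }f(\beta)\le g(\beta)\},\\
J&\defn\{p\in[0,1] : m_p(\beta)\le v\text{ whenever }f(\beta)\ge g(\beta)\}.
\end{align*}
We need a point of $I\cap J$. Both sets are closed, with $1\in I$ and $0\in J$.
As $[0,1]$ is connected, it is enough to show that they cover it.

Suppose that $p$ lies in neither. Then $m_p>v$ at two priors
$\beta_0,\beta_1$ with $(f-g)(\beta_0)\le0\le(f-g)(\beta_1)$. Give these priors
weights $\lambda,1-\lambda\ge0$ under which $f-g$ has mean zero. Then $f$, $g$
and $m_p$ all have the same mean, which exceeds $v$. By concavity, both $f$ and
$g$ exceed $v$ at $\lambda\beta_0+(1-\lambda)\beta_1$, a contradiction.
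\end{proof}

The same replacement can be made inside a larger formula.

\begin{definition}[Min-sum expression]
A \emph{min-sum expression} is a finite formula built from affine functions on
$\CB$ by addition, multiplication by non-negative constants, and
$\min(\cdot,\cdot)$.
\end{definition}

All three operations preserve concavity, so every min-sum expression is
concave.

\begin{lemma}
\label{lem:replace}
Let $F$ be a min-sum expression with $F\le v$. Then every occurrence of
$\min(\cdot,\cdot)$ in $F$ can be replaced by an average
$p\,(\cdot)+(1-p)(\cdot)$, each with its own constant $p\in[0,1]$, so that the
resulting expression is still at most $v$.
\end{lemma}

\begin{proof}
Take an occurrence $\min(f,g)$ that does not lie inside another minimum. Only
additions and non-negative scalings are applied to it, so
\begin{equation}
\label{eq:key}
F=G+w\min(f,g)=\min(G+wf,\;G+wg),
\end{equation}
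where $w\ge0$ is a constant and $G$, the sum of the remaining terms, is
concave. Lemma~\ref{lem:two} gives $p\in[0,1]$ such that
\[
G+w\bigl(pf+(1-p)g\bigr)\le v.
\]
The left side is $F$ with this one occurrence replaced and nothing else
changed. It is a min-sum expression with one minimum fewer, so we may repeat
until none is left.
\end{proof}

\section{Minimax theorems}
\label{sec:minimax}

We now apply Lemma~\ref{lem:replace} to backward induction. The case of finite
$\CM$ in the following statement is Corollary~2 of \citet{buening2023}.

\begin{theorem}
\label{thm:main}
For every non-empty convex set $\CB$ of priors on $\CM$,
\begin{align}
\inf_{\beta\in\CB}\max_{\pi\in\Pi}U(\pi,\beta)
&=\max_{\pi\in\Pi}\inf_{\beta\in\CB}U(\pi,\beta),\label{eq:utility-game}\\
\sup_{\beta\in\CB}\min_{\pi\in\Pi}L(\pi,\beta)
&=\min_{\pi\in\Pi}\sup_{\beta\in\CB}L(\pi,\beta).\label{eq:regret-game}
\end{align}
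If $\CM$ is finite and $\CB$ is closed, the infima and suprema are attained as
well.
\end{theorem}

\begin{proof}
We treat both games at once by letting $(\ell,b)$ be either $(-U,0)$ or
$(L,U^*)$. For each trajectory $z$, the function
$c_z(\beta)\defn\int_\CM q_\mu(z)\,[b(\mu)-u(z)]\dd\beta(\mu)$ is affine in
$\beta$. By \eqref{eq:law},
\begin{equation}
\label{eq:evaluation}
\ell(\pi,\beta)=\sum_{s_1}\sum_{a_1}\pi(a_1\mid h_1)\;\cdots\;
\sum_{s_T}\sum_{a_T}\pi(a_T\mid h_T)\;c_z(\beta).
\end{equation}
Compare this with the formula that has a minimum in place of each average:
\begin{equation}
\label{eq:backward}
V(\beta)\defn\sum_{s_1}\min_{a_1}\;\cdots\;\sum_{s_T}\min_{a_T}\;c_z(\beta).
\end{equation}
A minimum is at most an average, so $V(\beta)\le\ell(\pi,\beta)$, with equality
when $\pi$ takes a minimising action at every history. Hence
$V(\beta)=\min_\pi\ell(\pi,\beta)$. Let $v\defn\sup_{\beta\in\CB}V(\beta)$,
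which is finite because $|\ell|\le T$. Every policy has
$\sup_{\beta\in\CB}\ell(\pi,\beta)\ge v$, so it remains to find one with
$\ell(\pi,\cdot)\le v$.

Written out in full, \eqref{eq:backward} contains exactly one minimum over
$\CA$ for each history. Write each of them as nested minima of two terms, so
that $V$ is a min-sum expression, and apply Lemma~\ref{lem:replace}. Nested
averages form a single average. Thus the minimum at history $h$ becomes
$\sum_a\pi^*(a\mid h)(\cdot)$ for some distribution $\pi^*(\cdot\mid h)$ that
does not depend on $\beta$. These distributions constitute a policy, and the
new expression is \eqref{eq:evaluation} for that policy. Therefore
$\ell(\pi^*,\cdot)\le v$.

Finally, if $\CM$ is finite and $\CB$ is closed, then $V$ and each
$\ell(\pi,\cdot)$ are continuous on a compact set and attain their suprema.
\end{proof}

This completes the proof, and the rest of the section is commentary on it.
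First, we recover the link with minimax regret, which combines Corollary~1 and
Lemma~4 of \citet{buening2023}. Let $\pi^*(\beta)$ denote a policy maximising
$U(\cdot,\beta)$.

\begin{corollary}
If the convex set $\CB$ contains every Dirac prior, then
\[
\min_{\pi\in\Pi}\sup_{\mu\in\CM}R(\pi,\mu)
=\sup_{\beta\in\CB}L(\pi^*(\beta),\beta).
\]
\end{corollary}

\begin{proof}
We have $L(\pi,\beta)\le\sup_\mu R(\pi,\mu)$ for every prior, and the Dirac
priors then show that $\sup_\beta L(\pi,\beta)=\sup_\mu R(\pi,\mu)$. Moreover,
$L(\pi,\beta)+U(\pi,\beta)$ does not depend on $\pi$, so $\pi^*(\beta)$
minimises $L(\cdot,\beta)$. Now use \eqref{eq:regret-game}.
\end{proof}

One may also let the agent mix over a finite set $D$ of base policies. That
version of the theorem is Lemma~\ref{lem:replace} applied to the expression
$\min_{d\in D}\ell(d,\beta)$.

The statement in \citet{buening2023} leaves the assumptions on $\Pi$ and $\CB$
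implicit. Its proof uses stochastic policies, and its appeal to the standard
minimax theorem requires $\CB$ to be convex. These are our assumptions too, and
neither can be dropped.

\begin{remark}
\label{rem:hypotheses}
Both \eqref{eq:utility-game} and \eqref{eq:regret-game} can fail if policies
must be deterministic, or if $\CB$ is not convex. Moreover,
\eqref{eq:regret-game} can fail for the family of all Dirichlet-product priors.
\end{remark}

\begin{proof}
Take $\CS=\{0,1\}$, $\CA=\{1,2\}$, $T=2$, $\rho(s,a)=s$ and $s_1=0$. Let action
$i$ lead from state $0$ to state $1$ with probability $\theta_i$. A policy that
starts with action $1$ with probability $p$ has utility
$p\theta_1+(1-p)\theta_2$.

Consider first the two MDPs $\theta=(1,0)$ and $\theta=(0,1)$, for which
$U=1-L$. With deterministic policies and all priors, the two sides of
\eqref{eq:regret-game} are $1/2$ and $1$. With all policies and only the two
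Dirac priors, they are $0$ and $1/2$.

Under a Dirichlet-product prior, $\theta_1$ and $\theta_2$ are independent Beta
variables, with arbitrary means $x_1,x_2\in(0,1)$. If, say, $x_1\ge x_2$, then
action $1$ has Bayesian regret
\[
\E\max(\theta_2-\theta_1,0)\le\E[\theta_2(1-\theta_1)]=x_2(1-x_1)\le1/4 .
\]
So the left side of \eqref{eq:regret-game} is at most $1/4$. On the other hand,
every policy satisfies $L(\pi,\beta)\ge\max\{(1-p)(x_1-x_2),\,p(x_2-x_1)\}$.
Letting $(x_1,x_2)$ approach $(1,0)$ or $(0,1)$ shows that the right side is at
least $1/2$.
\end{proof}

\paragraph{Open questions.}
\citet{buening2023} ask whether a value exists for uncountable families of
priors, and mention the Dirichlet-product family. For finite $\CS$, $\CA$ and
$T$, Theorem~\ref{thm:main} gives a value for every convex family, whereas
Remark~\ref{rem:hypotheses} shows that the Dirichlet-product regret game need
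not have one. Our induction needs a finite tree of histories. We leave open
whether an equally short argument works for continuous states.

\section{Discussion and Conclusion}
\label{sec:conclusion}

\paragraph{Related work}
The closest work is \citet{buening2023}, to whom the finite case of
Theorem~\ref{thm:main} is due. Their route through mixed strategies is the
usual one. \citet{lattimore2019} take it in partial monitoring and finish with
the theorem of \citet{sion1958}. \citet{bongole2024} treat continuous state and
action spaces by applying a general minimax theorem to distributions over
policies. Recent work on multi-environment MDPs \citep{bordais2026} and on
robust MDPs \citep{static2026} also randomises over whole policies before
invoking a minimax theorem. These papers cover infinite settings that we do
not.

The shortest self-contained proofs that we can assemble from earlier work begin
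by showing that a mixture of policies is equivalent to a policy. This requires
reweighting the action probabilities by the chance that each component produces
the history so far, with a separate convention where that chance is zero
\citep{kuhn1953,vonstengel1996}. They continue with a complete proof of a
minimax theorem, of which several short ones are known
\citep[e.g.][]{kneser1952,newman1960,voorneveld2024}. Our proof deletes the
first part without moving it into the second. Indeed, proving the matrix
theorem alone by Kneser's method already takes a two-function lemma and an
induction. To handle the whole sequential problem, that induction needs only
the identity \eqref{eq:key}.

The ingredients have their own history. Lemma~\ref{lem:two} is the basic step
of \citet{kneser1952}, and for concave functions it is the two-function case of
the theorem of \citet{fan1957}. Proving such statements by connectedness is a
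standard device \citep[e.g.][]{terkelsen1972,joo1980}. Lemma~\ref{lem:replace}
is a close relative of the sum and maximum rules of convex analysis
\citep[see][]{koenig1972}, and we do not claim it as a new fact about concave
functions. Formula \eqref{eq:backward} is ordinary Bayesian backward induction,
in the unnormalised expectimax form used by \citet{hutter2005}. What we have
not seen elsewhere is the use of Kneser's step on this formula to obtain the
minimax policy directly.

\paragraph{Conclusion}
The Bayes-optimal loss and the loss of a fixed policy are given by the same
formula, with minima in one and averages in the other. Over a convex set of
priors, the first can be turned into the second, one binary choice at a time,
without changing its supremum. This proves the minimax theorem for both the
utility and the Bayesian regret.

\end{document}
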